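# On the Local Identifiability of Time-Varying Delays in Aided Inertial Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

The delay between an aiding sensor and an inertial measurement unit is usually modelled as an unknown constant. We ask what can be recovered when it is an arbitrary unknown function of time. We first consider position aiding over an interval, with known inertial biases, nonzero uniform gravity, and a vehicle that does not stop. We show that a real-analytic trajectory fails to determine the delay locally if and only if it belongs to one of six explicit families. For inputs that are merely continuous, the delay is locally identifiable unless some arc of the trajectory belongs to one of these families. One family is known from the constant-delay problem, and others conceal clock skew or a nonlinear distortion of the clock. We then allow unknown constant biases and a separate delay for each measurement. For generic inputs, the measurement Jacobian has full column rank exactly when there are at least two full-state, three pose, or eight position measurements.

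## 1 Introduction

An aided inertial navigation system integrates the output of an inertial measurement unit (IMU) and corrects the result with an external sensor, such as a GNSS receiver. Each correction must be applied at the right point of the inertial history, so the timing of the aiding sensor has to be known or estimated.

Existing identifiability analyses describe this timing by one number. Li and Mourikis [4] and Yang et al. [5] found degenerate motions for a constant sensor–IMU offset. Kelly [1] and Kelly, Kyaw, and Giamou [2] placed the problem on the special Galilean group. They proved that a trajectory generated by a constant Lie algebra element is *uninformative*: a change of delay can be offset by a change of initial condition. It is also argued in [1] that two full-state or three pose measurements generically suffice, and that position aiding needs at least six. The filter in [3] admits random timing jitter, but treats it as noise about a constant delay.

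Clocks drift, however, and latency varies. In this report we drop the delay model altogether and ask: *if the timestamps cannot be trusted, does the inertial history still determine when each measurement was taken?* A position sensor then supplies only the path of the vehicle. The question becomes whether two vehicles with identical IMU readings can follow the same path on slightly different schedules. Curve registration was used to estimate a constant delay in [6], but we know of no earlier identifiability analysis for an unrestricted delay.

Our main result is a classification, valid for known biases, nonzero gravity, and nonvanishing speed. A real-analytic trajectory is uninformative under position aiding exactly when it lies in one of six families. For continuous inputs, an uninformative trajectory must contain an arc from one of them. Gravity, which leaves the constant-delay conditions of [1] unchanged, now matters. For example, under the same assumptions, the horizontal circle is the only closed analytic track that carries an uninformative motion.

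Section 2 sets up the model and Section 3 presents the six families. Sections 4 and 5 show that there are no others, starting with the simplest cases. Section 6 counts discrete measurements when the biases are unknown, and Section 7 concludes.

## 2 Preliminaries

Dots denote derivatives in time $t$, and primes denote derivatives in a parameter $\alpha$. Dot and cross products are extended bilinearly to complex vectors. A function of $t$ is *algebraic* if it is algebraic over $\mathbb C(t)$. Measurements are noise-free.

### 2.1 The Navigation Model

As in [1], the orientation $C$ and position $r$ satisfy
$$\dot C=C\,\omega^\wedge,\qquad \ddot r=C\,s+g.$$
The bias-corrected inputs $\omega,s$ are continuous, and are known until Section 6. The constant vector $g\neq0$ defines the vertical. We assume that $\dot r\neq0$ on an open interval $I$, and we put $x=r-\tfrac12t^2g$.

Any other initial condition is obtained from the true one by left multiplication with an isochronous Galilean transformation $\theta=(R,v,p)$, consisting of a rotation, a boost, and a translation. The same inputs then produce the positions
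$$r_\theta(t)=R\,x(t)+t\,v+p+\tfrac12t^2g. \tag{1}$$

### 2.2 Identifiability

Positions are acquired at all times of a compact interval $J\subset I$ of positive length. A candidate delay function assigns to the measurement acquired at time $t$ a possibly different time $\psi(t)$. We require no regularity of $\psi$.

**Definition 2.1 (Local identifiability).** The pair $(\theta,\psi)$ is *indistinguishable* from the truth if $r_\theta(\psi(t))=r(t)$ on $J$. The delay is *locally identifiable* if every such pair, with $\theta$ close enough to the identity and $\sup_J|\psi(t)-t|$ small enough, has $\psi(t)\equiv t$. Otherwise the trajectory is *uninformative*.

For pairs this close, $\psi(t)$ is the unique nearby root of $\dot r(t)\cdot(r_\theta(\psi)-r(t))=0$. Hence $\psi$ is continuous, and it is the identity exactly when $r_\theta=r$ on $J$. In that case $\theta$ is also the identity, unless $\ddot r-g$ stays on one line through the origin.

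### 2.3 Continuous Symmetries

A *screw orbit* is a solution $q(\lambda)$ of $dq/d\lambda=\Omega\times q+\rho$, with $\Omega,\rho$ constant. It is *upright* if $\Omega\times g=0$. A nonconstant upright orbit is a line, a horizontal circle, or a helix with vertical axis.

**Definition 2.2 (Sliding).** Let $r$ be analytic. A *sliding* is an analytic family $\theta(\alpha)$, $\phi(t,\alpha)$, for $0<\alpha<\alpha_1$, that tends to the identity as $\alpha\to0$, has $\phi'\not\equiv0$, and satisfies
$$F(t,\alpha):=r_{\theta(\alpha)}(t)=r(\phi(t,\alpha))$$
on a time interval. We do not assume that the family is a group.

A continuous symmetry implies unidentifiability [1]. We need a converse. Its proof borrows the second-order argument of rigidity theory [7]. It also uses the curve selection lemma [8]: a point in the closure of a semianalytic set is the endpoint of an analytic arc that otherwise lies in the set.

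**Proposition 2.3.** *If the trajectory is uninformative, then on some subinterval of $J$ either the path lies in an upright screw orbit, or $r$ is analytic and admits a sliding.*

*Proof.* **Step 1: Choose an interval.** For an interval $K$, let $G_K$ be the closed subgroup on which $r_\theta|_K=r|_K$. There are indistinguishable pairs converging to the truth with $\theta_j\notin G_J$. Call $K$ *settled* if $\theta_j\in G_K$ for all large $j$.

Each $G_K$ is cut out by affine equations in $(R,v,p)$. If the settled intervals had dense union, finitely many of them would therefore cut out $G_J$, a contradiction. So some compact interval $K$ interior to $J$ has no settled subinterval.

Shrink $K$ so that the groups of all its subintervals have the same Lie algebra $\mathfrak g$, and so that the nearby arc of the path is the zero set of a $C^2$ submersion $\Psi$ into $\mathbb R^2$. Then $\Psi(r_{\theta_j})=0$ on $K$ for large $j$.

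**Step 2: Extract second-order information.** Pass to a subsequence and multiply on the right by elements of $G_K$, so that $\theta_j=\exp\zeta_j$ with $\zeta_j\neq0$ in a fixed complement of $\mathfrak g$. We may assume $\zeta_j/|\zeta_j|\to\zeta$.

Expand the $C^2$ map $E(\zeta)=\Psi(r_{\exp\zeta})|_K$ at zero. Since $E(\zeta_j)=0$, we get $DE\,\zeta=0$. Since the range of $DE$ is finite-dimensional, and so closed, we also get $D^2E(\zeta,\zeta)=-DE\,\tilde\zeta$ for some $\tilde\zeta$. The curve $\theta(\alpha)=\exp(\alpha\zeta+\alpha^2\tilde\zeta/2)$ thus satisfies $\Psi(F)=o(\alpha^2)$.

Comparing with the derivatives of $\Psi(r)=0$ gives, at $\alpha=0$,
$$F'=A:=\Omega\times x+\nu t+\rho=\epsilon\,\dot r,\qquad F''-\epsilon^2\ddot r\parallel\dot r,$$
where $\zeta=(\Omega,\nu,\rho)$ and $\epsilon(t)$ is a $C^1$ scalar. As $\zeta\notin\mathfrak g$, we may shrink $K$ so that $A\neq0$. Put $W=\nu-t\,\Omega\times g$. Then $\Omega\times\dot r+W=\dot A=\dot\epsilon\,\dot r+\epsilon\,\ddot r$, and so
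$$A\times(F''-\Omega\times A)=\epsilon\,A\times W.$$

**Step 3: Obtain analyticity.** If $A\times W\neq0$ somewhere, then near that time $\epsilon$ is a rational function of $(t,x)$. So $\dot r=A/\epsilon$ is an analytic differential equation and $r$ is analytic.

Suppose instead that $A\times W\equiv0$. If $W\equiv0$, then $\epsilon\dot r=\Omega\times r+\rho$ with $\Omega\times g=0$, and the path is an upright screw orbit. If $W$ has a fixed direction, the path is straight. Otherwise $W\times\dot W\neq0$. Writing $A=kW$ and $\dot r=mW$, we have
$$\dot kW+k\dot W=m\,\Omega\times W+W.$$
The dot product with $W$ is a linear analytic equation for $k$. The cross product with $W$ then shows that $m$ is analytic.

**Step 4: Select a curve.** On a smaller interval $K$, take $r$ and $\Psi$ analytic. Since $K$ is not settled, the identity lies in the closure of the semianalytic set
$$\Big\{\theta:\ \int_K|\Psi(r_\theta)|^2dt=0,\ \ \int_K|r_\theta-r|^2dt>0\Big\}.$$
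Curve selection gives $\theta(\alpha)$, and $\phi=r^{-1}\circ F$ is analytic. ∎

For a sliding, define functions of $\alpha$ by
$$\Omega^\wedge=R^{\mathsf T}R',\quad \nu=R^{\mathsf T}v',\quad \rho=R^{\mathsf T}p',\quad w=R^{\mathsf T}v,\quad h=R^{\mathsf T}g.$$
They satisfy $h'=-\Omega\times h$ and $\nu=w'+\Omega\times w$. With $\epsilon=\phi'/\dot\phi\not\equiv0$, the identity $F'=\epsilon\dot F$ becomes
$$\underbrace{\Omega\times x+\nu t+\rho}_{A}\;=\;\epsilon\,\underbrace{(\dot x+w+t\,h)}_{B}. \tag{2}$$
We will often use the fact that an analytic identity holding for uncountably many $\alpha$ holds for all $\alpha$.

## 3 Uninformative Trajectories

In the table below, $q$ is a screw orbit, $a,b,c,\Omega$ are constant vectors, and $t_0$ lies outside the time interval.

| Family | Motion | Concealed retiming $\phi$ |
|---|---|---|
| U1 | any motion on a straight line | shift along the line |
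| U2 | any motion on a horizontal circle or a helix with vertical axis | shift along the curve |
| U3 | $\ddot r=\exp(t\Omega^\wedge)\,a+g$ | $\phi=t+\alpha$ |
| U4 | $r=q(\ln\lvert t-t_0\rvert)+t\,b$, with $q$ upright | $\phi-t_0=e^\alpha(t-t_0)$ |
| U5 | $r=q((t-t_0)^2)+\tfrac12(t-t_0)^2g$ | $(\phi-t_0)^2=(t-t_0)^2+\alpha$ |
| U6 | $r=\lvert t-t_0\rvert^{1/2}a+t\,b+c$, with $a,b$ horizontal and independent | $\lvert\phi-t_0\rvert^{1/2}=\kappa\lvert t-t_0\rvert^{1/2}+\beta$ |

Family U3 consists of the position histories of the constant-generator trajectories of [1, 2]. Family U4 conceals clock skew. Family U5 includes a point on a yo-yo that falls and spins up uniformly from rest.

**Proposition 3.1.** *A trajectory that belongs to one of U1–U6 on $I$ is uninformative.*

*Proof.* By (1), it suffices to find rotations $R$ tending to the identity for which $r\circ\phi-Rx-\tfrac12t^2g$ is affine in $t$. We then take $\psi=\phi^{-1}$.

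A screw orbit satisfies $q(\lambda+\alpha)=Rq(\lambda)+\text{const}$ with $R=\exp(\alpha\Omega^\wedge)$, and $Rg=g$ if it is upright. This covers U1, U2, U4, and U5. For U3, use $\ddot r(t+\alpha)-g=R\ddot x(t)$.

For U6, let $R$ be a small rotation about the vertical, and define $\kappa,\beta$ by $Ra=\kappa a+2\kappa\beta\,b$. Then $r\circ\phi-|t-t_0|^{1/2}Ra$ is affine in $t$, as required. ∎

## 4 A First Analysis: Translations and Planar Rotations

We now classify slidings according to the behaviour of $R(\alpha)$.

### 4.1 No Rotation

**Lemma 4.1.** *If a sliding has $R$ equal to the identity throughout, then $r$ belongs to U1, U3, or U4.*

*Proof.* Suppose that the path is not straight. Equation (2) reads $v't+p'=\epsilon(\dot r+v)$, so $v'$ and $p'$ are independent for generic $\alpha$. Differentiating in $\alpha$ gives $A\times A'=\epsilon\,p'\times v'$. Thus $\epsilon$ is a polynomial in $t$ of degree at most two.

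If the degree were two, the rational function $\dot r$ would tend to $-v(\alpha)$ at infinity for an open set of $\alpha$, forcing $v'=0$. Degree zero gives constant acceleration, which is in U3. Degree one gives $\dot r=b+a/(t-t_0)$, which is in U4. ∎

### 4.2 Algebraic Trajectories

This subsection applies in dimension two or three. Suppose that $x$ is algebraic. Let $\mathcal R$ be the compact Riemann surface of the field $\mathbb C(t,x)$, and let $\Sigma\subset\mathcal R$ be the set of poles of $t$ and $x$. We use the theorem of de Franchis [9]: there are only finitely many nonconstant holomorphic maps from $\mathcal R$ to a given compact Riemann surface of genus at least two.

**Lemma 4.2.** *For a sliding with $x$ algebraic, the complexified path has a birational parameterization $\gamma(u)$, and $F(\cdot,\alpha)=\gamma(u_\alpha)$ with $u_\alpha$ meromorphic on $\mathcal R$. For $\alpha$ in an uncountable set $\mathcal A$, the $u_\alpha$ are distinct and one of the following holds.*

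* *(I) $\gamma$ is a Laurent polynomial with poles at $0$ and $\infty$, and the $u_\alpha$ are constant multiples of one another.*
* *(II) $\gamma$ is a polynomial with real leading coefficient $\gamma_d$, and the $u_\alpha$ have the same pole divisor.*

*Proof.* Let $\mathcal Y$ be the compact normalization of the Zariski closure of the path, with coordinate map $\gamma$. Each $F(\cdot,\alpha)$ lifts to a nonconstant holomorphic map $u_\alpha:\mathcal R\to\mathcal Y$. These maps are distinct on some interval of $\alpha$, because $F'\not\equiv0$.

The poles of $F$ lie in $\Sigma$ and have bounded order. Hence uncountably many $u_\alpha$ pull back each pole of $\gamma$ to the same divisor. De Franchis excludes genus at least two. A map to a torus is determined by one value and its action on first homology, so genus one would leave only countably many maps.

Thus $\mathcal Y$ is a sphere. If $\gamma$ has two poles, place them at $0$ and $\infty$. The ratios of the $u_\alpha$ are then constant, and a third pole would make them equal to one. If there is one pole, the curve has a single point at infinity. That point is real, so we can scale $u$ to make $\gamma_d$ real. ∎

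Since $u_\alpha$ is a rational function of $F$, it is analytic in $(t,\alpha)$ at generic points, and $\epsilon=u_\alpha'/\dot u_\alpha$.

**Lemma 4.3.** *Consider a sliding with $x$ algebraic, $\ddot x\not\equiv0$, $g\neq0$, and a path that is not straight. Suppose that no nonzero vector is fixed by every $R(\alpha)$. Then the dimension is two, and $\epsilon'\equiv0$ when $\alpha$ is the rotation angle.*

*Proof.* If $Rm$ is constant for uncountably many $\alpha$, with $m$ complex, then $m=0$ by hypothesis.

At a point of $\Sigma$, the leading coefficient of $F$ is $Rm+\delta g/2$, where $m$ does not depend on $\alpha$. If $t$ is finite or $x/t^2$ is infinite there, then $\delta=0$ and $m\neq0$. Otherwise $\delta=1$ and $m=\lim x/t^2$. We discard the countably many $\alpha$ for which this coefficient vanishes.

**Case (I).** At a pole of $u_\alpha$ we have $Rm+\delta g/2=\lambda(\alpha)c$, where $c\neq0$ is fixed and $\lambda$ is a positive power of the scale factor of $u_\alpha$. Since $Rm\cdot Rm$ is constant and $\lambda$ takes infinitely many values, $c\cdot c=0$ and $\delta\,c\cdot g=0$.

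Suppose that $\delta=1$. In the plane, these two conditions force $c=0$. In space, $m\cdot h=Rm\cdot g$ is constant. The nonconstant spherical curve $h$ lies in no line, so $m$ is a multiple of a real vector. Then $Rm=\lambda c-g/2$ is real, because its vertical part is real and nonzero. Again $c\cdot c=0$ forces $c=0$.

So $\delta=0$, and $m$ is an isotropic eigenvector of every $R(\alpha)$. In space, $\operatorname{Re}m\times\operatorname{Im}m$ would be a nonzero fixed vector. In the plane, $\lambda$ is proportional to $e^{\pm i\alpha}$. A power of $u_\alpha$ is then $e^{\pm i\alpha}$ times a function of $t$, which gives $\epsilon'\equiv0$.

**Case (II).** Now $Rm=\lambda\gamma_d-\delta g/2$, and the constancy of $Rm\cdot Rm$ allows at most two values of $\lambda$. Hence $m=0$ and $\delta=1$. So $\gamma_d$ is vertical and $F\sim\tfrac12t^2g$ at every point of $\Sigma$. After shrinking $\mathcal A$, all $u_\alpha$ have the same leading terms there.

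The horizontal part of $\gamma$ is nonconstant, so the leading term of the horizontal part of $F$ is also independent of $\alpha$. Suppose that $x/t$ had a pole at a point of $\Sigma$, with leading coefficient $m\neq0$. The horizontal part of $Rm$ would then be constant, and its vertical part would take at most two values. This is impossible, so $x=O(t)$ on $\Sigma$.

Fix $\beta\in\mathcal A$. The vertical part of $\gamma(u_\alpha)-\gamma(u_\beta)=O(t)$ gives $u_\alpha-u_\beta=O(u_\beta^{1-d/2})$ on $\Sigma$. As $d\ge2$, this difference has no poles. It is therefore a constant $c_\alpha$, nonzero for $\alpha\neq\beta$, and so $d=2$. Two time derivatives give
$$R(\alpha)\ddot x=R(\beta)\ddot x+2c_\alpha\ddot u_\beta\,\gamma_2.$$
The square of the left side is independent of $\alpha$, so $\ddot u_\beta=0$. Then $R\ddot x$ is independent of $\alpha$, and $\ddot x=0$, a contradiction. ∎

### 4.3 Planar Rotations

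We identify the plane with $\mathbb C$, write $z$ for $x$, and take $R=e^{i\alpha}$. In this subsection $g$ is a planar vector and may vanish. Equation (2) holds with
$$A=iz+\nu t+\rho,\quad B=\dot z+w+th,\quad \nu=w'+iw,\quad h=e^{-i\alpha}g.$$

**Proposition 4.4.** *Suppose that $\ddot z\not\equiv0$ and $\epsilon'\not\equiv0$. Then $g=0$ and the path is a parabola, parameterized quadratically by a linear coordinate $u$. The $u_\alpha$ are affine functions of one another, and $t$ is a polynomial of degree two in each of them. Moreover, $u_\alpha'=U_\alpha(u_\alpha)$ for affine polynomials $U_\alpha$ whose root varies with $\alpha$.*

*Proof.* **Step 1: The direction of $B$ depends on $\alpha$.** The path is not straight, since $\ddot F=e^{i\alpha}\ddot z+g$ traces a circular arc.

Suppose that the direction of $B$ were independent of $\alpha$. The vectors $B'=w'+th'$ would then be parallel for each $t$, and the $t^2$ coefficient of their determinant gives $g=0$. If $w'\not\equiv0$, then $B\parallel w'$ makes the path straight. If $w'\equiv0$, then $\rho'=\epsilon'\dot z$ does the same.

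**Step 2: The function $z$ is algebraic.** The form $\det(A,B)$ on $\mathbb R^4$ has signature $(2,2)$. Its totally isotropic planes are those on which the ratio $A:B$ is a fixed real ratio, and those on which $A,B$ lie in a fixed line. For generic $t$, Step 1 and $\epsilon'\not\equiv0$ show that the isotropic curve $\alpha\mapsto(A,B)$ lies in none of them. Consider the span, over $\alpha$, of
$$(A',B')=(\nu't+\rho',\;w'+th').$$

*(a) The span has dimension at least three for generic $t$.* The equations $\det(A,B)'=0$ are linear in $V=(iz,\dot z)$. They give $V=V_0+\lambda V_1$, with $V_0$ and $V_1\neq0$ rational in $t$.

If $\lambda$ were transcendental, $\det(A,B)=0$ would hold identically in $\lambda$. Then $V_1$ would be isotropic and orthogonal to every $(A,B)$. The isotropic vectors orthogonal to $V_1$ form two totally isotropic planes, and the analytic curve would lie in one of them. Hence $\lambda$ and $z$ are algebraic.

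In the remaining cases the span has dimension at most two for every $t$.

*(b) Either $g\neq0$, or $w$ lies in no line.* We show that this case cannot occur. For generic $t$ we have $A=M(t)B+m(t)$, where $M$ is a real $2\times2$ matrix, rational in $t$. It is not scalar, since Step 1 would then give $m=0$ and $\epsilon'=0$. So $B$ lies on a conic with nonzero quadratic part $\det(MB,B)$. We claim that
$$A=iZ+\mu\sigma,\qquad B=\dot Z+\kappa\sigma,\qquad \dot\mu=ik\kappa. \tag{3}$$
Here $\sigma(\alpha)$ is nonconstant with $|\sigma|=1$, the functions $Z-z,\mu,\kappa$ are affine in $t$, and $k$ is a real constant.

Suppose first that $g\neq0$. Letting $t\to\infty$ in $A'=MB'$ gives $\nu'=M(\infty)h'$. Solving $w'+iw=\nu$ yields
$$w=w_0+w_1e^{-i\alpha}+w_2e^{i\alpha}+w_3\alpha e^{-i\alpha}.$$
The $\alpha^2$ term of the conic equation forces $w_3=0$, and then $\rho=\rho_0+\rho_1e^{-i\alpha}+\rho_2e^{i\alpha}$. Since $\bar AB$ is real, its second harmonics give
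$$\bar\rho_1w_2=(\rho_2+2iw_2t)\,\overline{(w_1+tg)}.$$
Thus $w_2=\rho_2=0$, and (3) holds with $k=0$.

Suppose next that $g=0$. Then $M=M_0+tM_1$, with $\rho'=M_0w'$ and $\nu'=M_1w'$. The arc $w$ lies on a unique conic, so both forms $\det(M_jw,w)$ are multiples of its quadratic part $S$. The affine vector field $w'=(M_1-i)w+\text{const}$ is tangent to the conic. Hence the flow of $M_1-i$ preserves $S$ up to scale.

The flow of $M_1$ also does so, because either $M_1$ is scalar or $S$ is proportional to $\det(M_1w,w)$. Subtracting generators, rotations preserve $S$ up to scale. So the conic is a circle $w=w_0+\kappa\sigma$, and $M_0,M_1$ are complex multiplications. Tangency makes $w'$ a constant imaginary multiple of $\kappa\sigma$. This proves (3).

Now $\operatorname{Im}(\bar\mu\kappa)\not\equiv0$, because $M$ is not scalar. The reality of $\bar AB$ gives
$$\bar\mu\dot Z=i\bar\kappa Z,\qquad \operatorname{Re}(\bar Z\dot Z)=\operatorname{Im}(\bar\mu\kappa).$$
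Substituting the first equation into the second gives $|Z|=|\mu|$. Differentiating this equality gives $k=-1$. The first equation then says that $Z/\bar\mu$ is constant. So $\ddot z=0$, a contradiction.

*(c) $g=0$ and $w$ lies in a line.* Rotate the axes so that $w=\lambda$ is real, and use $\lambda$ as a local parameter. Put $z=\xi+i\eta$, $f=\operatorname{Im}\rho$, and $L=\lambda't+\operatorname{Re}\rho$. Then
$$(\xi+\lambda t+f)(\dot\xi+\lambda)=(L-\eta)\dot\eta, \tag{4}$$
and hence $2t+f_{\lambda\lambda}\dot\xi+(\lambda f)_{\lambda\lambda}=L_{\lambda\lambda}\dot\eta$.

By the bound on the span, $f_{\lambda\lambda}$ and $L_{\lambda\lambda}$ are linearly dependent for each $t$. If $f_{\lambda\lambda}\not\equiv0$, then $2t+(\lambda f)_{\lambda\lambda}$ equals $f_{\lambda\lambda}$ times a function of $t$. This makes both $f_{\lambda\lambda}$ and $(\lambda f)_{\lambda\lambda}$ constant, which is impossible. So $f=f_0-t_0\lambda$.

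Absorb $f_0$ into $\xi$ and put $T=t-t_0$. As $\dot\eta\not\equiv0$, we have $L=L_0+L_1\lambda+L_2\lambda^2$, with each $L_j$ affine in $t$. Equation (4) becomes
$$L_2\dot\eta=T,\qquad L_1\dot\eta=\tfrac{d}{dt}(T\xi),\qquad L_0\dot\eta=\xi\dot\xi+\eta\dot\eta.$$
By the first two equations, $\eta$ and $T\xi$ are rational functions plus constant multiples of $\Lambda=\ln|L_2|$. If $\Lambda$ is nonconstant, it is transcendental. The $\Lambda^2$ term of the third equation then removes it from $\xi$, and the $\Lambda$ term removes it from $\eta$. So $z$ is rational.

**Step 3: Exclude case (I).** Lemma 4.3 now gives $g=0$. In case (I) of Lemma 4.2, $\epsilon=\epsilon_1(t)/\chi(\alpha)$ locally, with $\chi$ real and nonconstant. Differentiating $\chi A=\epsilon_1B$ gives
$$\chi'iz+(\chi\nu)'t+(\chi\rho)'=\epsilon_1w'.$$
Two time derivatives show that $w'=\chi'a$ for a fixed $a\neq0$. It follows that $(\chi\nu)'=\chi'b$ for a fixed $b$, so $\chi(\nu-b)$ is constant. But $\nu=\chi'a+i\chi a+\text{const}$. The component along $ia$ makes $\chi(\chi+\text{const})$ constant, a contradiction.

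**Step 4: Identify the parabola.** We are in case (II). Choose axes and normalize $u$ so that $\gamma=(\xi,\eta)$, where $\xi$ is monic of degree $d$ with no $u^{d-1}$ term, and $1\le\deg\eta<d$. By (1),
$$u_\alpha'\,(\xi_u,\eta_u)=(-\eta,\xi)+\tilde\nu t+\tilde\rho, \tag{5}$$
where $\tilde\nu=Rw'\not\equiv0$ and $\tilde\rho$ depend only on $\alpha$.

Taking the determinant with $\gamma_u$ expresses $t$, and hence $z$, rationally in $u_\alpha$. So generic $u_\alpha$ have degree one on $\mathcal R$. Having the same pole, they are affine functions of one another, first on $\mathcal A$ and then for all $\alpha$. Thus $u_\alpha'=U_\alpha(u_\alpha)$ with $U_\alpha$ affine.

The second row of (5) shows that $\tilde\nu_2\neq0$ and that $t$ is a polynomial of degree $d$ in $u_\alpha$. Eliminating $t$, with $\ell=-\tilde\nu_1/\tilde\nu_2$, gives
$$U_\alpha\,(\xi_u+\ell\eta_u)=\ell\xi-\eta+\text{const}. \tag{6}$$
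Let $\eta_{d-1}$ be the coefficient of $u^{d-1}$ in $\eta$. The top two coefficients of (6) give
$$U_\alpha(u)=\frac{\ell}{d}\,u-\frac{\eta_{d-1}}{d}\Big(1+\frac{d-1}{d}\,\ell^2\Big).$$
If $\ell$ were constant, $u_\alpha$ would follow an autonomous flow, and $\epsilon'\equiv0$. So (6) holds as a polynomial identity in $\ell$, modulo terms constant in $u$. Setting $\ell=0$ shows that $\eta_{d-1}\neq0$. The $\ell^3$ term shows that $\eta_u$ is constant.

Hence $d=2$, and the root $\eta_1(1+\ell^2/2)/\ell$ of $U_\alpha$ varies with $\alpha$. Finally, replace $u$ by the linear coordinate $\eta$. ∎

## 5 Identifiability in Three Dimensions

### 5.1 A Fixed Rotation Axis

**Lemma 5.1.** *If all rotations of a sliding fix a unit vector $e$, then $r$ belongs to one of U1–U6 on a subinterval.*

*Proof.* Let $z$ be the projection of $x$ onto $e^\perp$. If $R$ is the identity or $\ddot z\equiv0$, then $Rx-x$ is affine in $t$. We absorb it into $v,p$ and apply Lemma 4.1. Otherwise we take the rotation angle as the parameter, so that $\Omega=e$. Projection onto $e^\perp$ gives the planar problem of Section 4.3, with the same $\epsilon$.

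**Case 1: $\epsilon'\equiv0$.** By (2), $\nu$ and $\rho$ have limits as $\alpha\to0$, and
$$\nu't+\rho'=\epsilon(t)\,(w'+th'),\qquad \epsilon\,\dot r=e\times x+\nu(0)\,t+\rho(0). \tag{7}$$
If $w'\equiv h'\equiv0$, then $e$ is vertical and $\nu=0$, which gives U1 or U2. Otherwise the first equation makes $\epsilon$ a ratio of affine functions, and there are three possibilities.

* *$\epsilon$ is constant.* Then $\epsilon\,\dddot x=e\times\ddot x$, which is U3.

* *$\epsilon=k(t-t_0)$ with $k\neq0$.* The $t^2$ term gives $h'=0$, so $e$ is vertical. Choose $b$ with $kb-e\times b=\nu(0)$. Then $\tilde r=r-(t-t_0)b$ satisfies $\epsilon\,\dot{\tilde r}=e\times\tilde r+\text{const}$, which is U4.

* *$\epsilon$ has a pole at $t_0$.* Then $w'=-t_0h'$, so $w=-t_0(h-g)$ and $\nu=t_0\,e\times g$. The first equation in (7) now gives $\epsilon=k/(t-t_0)$. Then $\tilde r=r-\tfrac12(t-t_0)^2g$ satisfies $\epsilon\,\dot{\tilde r}=e\times\tilde r+\text{const}$, which is U5.

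**Case 2: $\epsilon'\not\equiv0$.** By Proposition 4.4, $e$ is vertical and the path projects to a parabola. Write the height of the path locally as $H(u)$. The vertical part of $F'$ is affine in $t$, so $U_\alpha H_u$ is a polynomial in $u$ of degree at most two. The root of $U_\alpha$ varies, so $H_u$ has no pole and is affine.

Thus both $r$ and $t$ are quadratic in $u$, and $r=|t-t_0|^{1/2}a+tb+c$ with $a,b$ independent. The normal to the plane of the path is orthogonal to $\ddot F=R\ddot r$ for every $\alpha$. Since $\ddot z\not\equiv0$, that normal is vertical. This is U6. ∎

### 5.2 Dealing With a Moving Axis

Now suppose that no nonzero vector is fixed by every $R(\alpha)$. Equivalently, the vectors $\Omega(\alpha)$ span at least a plane. Since $g\neq0$, the curve $h$ is nonconstant.

**Lemma 5.2.** *In this situation, the following hold for all $m,k\in\mathbb C^3$ with $m\neq0$.*

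1. *$(\Omega\times m)\times(k+h)\not\equiv0$.*
2. *Suppose that $n\cdot\Omega\equiv0$ for a real unit vector $n$. Then $m\cdot h$ is nonconstant whenever $m\cdot n=0$, and $\Omega\cdot(k+h)\not\equiv0$.*

*Proof.* The spherical curve $h$ lies in no line. So the vectors $m$ for which $m\cdot h$ is constant are all multiples of one real vector. By differentiation, they satisfy $h\cdot(\Omega\times m)=0$. Also, $\Omega\times m\not\equiv0$ for every $m\neq0$.

If (1) fails, then $k+h$ is a multiple of $\Omega\times m$ for generic $\alpha$. So $m\cdot(k+h)=0$, and the observation above gives $h\cdot(k+h)=0$. Thus $k\cdot h=-|g|^2$, which makes $k$ a real vector parallel to $m$. Hence $|k+h|^2=0$ and $h$ is constant, a contradiction.

For (2), suppose that $m\cdot n=0$ and $m\cdot h$ is constant. Since $\Omega\times m\parallel n$, we get $n\cdot h=0$. This is impossible, because $m$ and $n$ are independent.

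Finally, suppose that $\Omega\cdot(k+h)\equiv0$. We may take $k$ real. Let $\perp$ denote projection onto $n^\perp$. Both $(k+h)^\perp$ and its derivative $-(n\cdot h)\,\Omega\times n$ are parallel to $\Omega\times n$. So $h^\perp$ lies in a line, contrary to what was just proved. ∎

We also need the extension theorem for places [10, Ch. VII, §3]. It states that a homomorphism from a subring of a field $\mathbb F$ into an algebraically closed field $\mathbb K$ extends to a place $\mathbb F\to\mathbb K\cup\{\infty\}$.

**Lemma 5.3.** *If no nonzero vector is fixed by all rotations of a sliding, then $r$ belongs to U1 or U3.*

*Proof.* It suffices to show that $x$ is algebraic. Lemma 4.3 then leaves only a straight path or $\ddot x\equiv0$.

Let $\mathbb F=\mathbb C(t,x,\dot x)$, and let $\mathbb K$ be the algebraically closed field of Puiseux series in $1/t$. By the extension theorem, each transcendental function in $\mathbb F$ is infinite at some place $\mathbb F\to\mathbb K\cup\{\infty\}$ that fixes $\mathbb C(t)$. Algebraic functions are finite at all such places. An infinite vector can be divided by one of its components to give a finite nonzero value, which we call its *direction*.

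Suppose that $x$ is infinite at such a place, with direction $x^*$. Let $m\neq0$ be the leading Puiseux coefficient of $x^*$.

**Case 1: $\dot x$ has a finite value $y^*$.** From $A\times B=0$ we get
$$(\Omega\times x^*)\times(y^*+w+th)=0. \tag{8}$$
If $y^*=O(t)$, the leading term contradicts Lemma 5.2(1). Otherwise the leading coefficient $n$ of $y^*$ is parallel to $\Omega\times m$. Then $n\cdot\Omega\equiv0$ and $n\cdot m=0$, and we may take $n$ real.

Equation (8) also gives $x^*\cdot(y^*+w+th)=0$ for generic $\alpha$. Subtracting this at two values of $\alpha$ and taking leading terms shows that $m\cdot h$ is constant. This contradicts Lemma 5.2(2).

**Case 2: $\dot x$ is infinite, with direction $y^*$.** Now $(\Omega\times x^*)\times y^*=0$, so $y^*\cdot\Omega\equiv0$. Hence the $\Omega(\alpha)$ span a real plane $n^\perp$, and $y^*\parallel n$. Therefore $n\cdot\dot x$ is transcendental. So is $n\cdot x$, because derivatives of algebraic functions are algebraic.

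Choose a second place at which $n\cdot x$ is infinite. The projection of $A$ onto $n^\perp$ is
$$A^\perp=(n\cdot x)\,\Omega\times n+(\nu t+\rho)^\perp,$$
and $A^\perp\times B^\perp=0$. If $\dot x^\perp$ were infinite at this place, $\Omega\times n$ would have a fixed direction, which it does not. So $\dot x^\perp$ has a finite value $y$, and $\Omega\cdot(y+w+th)\equiv0$. The coefficient of $t$ contradicts Lemma 5.2(2). ∎

### 5.3 The Classification

**Theorem 5.4.** *Consider position aiding on $J$, with continuous known bias-corrected inputs, $g\neq0$, and $\dot r\neq0$ on $I$.*

1. *An arbitrary time-varying delay is locally identifiable unless the trajectory belongs to one of U1–U6 on some subinterval of $J$.*
2. *If $r$ is real-analytic, it is uninformative if and only if it belongs to one of U1–U6 on $I$.*

*Proof.* Part 1 follows from Proposition 2.3 and Lemmas 5.1 and 5.3.

For part 2, membership in a family extends from a subinterval to $I$ by analytic continuation. The time $t_0$ cannot lie in $I$, since the speed there is zero in U5 and unbounded in U4 and U6. The one exception is U4 with $q$ constant, which lies in U1. Proposition 3.1 gives the converse. ∎

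**Corollary 5.5 (Closed tracks).** *Under the assumptions of Theorem 5.4, let the vehicle move on a closed embedded real-analytic curve other than a horizontal circle. Then the delay is locally identifiable for every speed profile.*

*Proof.* Otherwise some arc belongs to one of the families. By the identity theorem, its analytic continuation stays on the track and is therefore bounded.

In U1 and U2, this leaves only a horizontal circle. Family U6 is unbounded. In U4, boundedness forces $b=0$, which returns us to U1 or U2. In U3 and U5 we need $\Omega\neq0$, and the growth along $g$ must be cancelled by motion along $\Omega$. So $\Omega$ is vertical, and what remains is a horizontal circle. ∎

A Ferris wheel is therefore informative, whereas a carousel is not. Without gravity, neither would be.

> **Why Not Use the Jacobian?**
>
> A null direction of the linearized problem requires only that $\epsilon(t)\dot r=\Omega\times x+\nu t+\rho$, and this equation can be solved for any nonvanishing function $\epsilon$. For example, $r(t)=(-1/t,\ \ln t,\ 0)$ satisfies $t^2\dot r=(1,t,0)$. To first order, a translation and a boost offset a timing error proportional to $t^2$, for every schedule of position measurements.
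>
> Yet this trajectory is informative. Its path is not a line, circle, or helix. Its speed grows like $t^{-2}$ as $t\to0$, which cannot happen in U3–U6. For time-varying delays, the rank test can thus raise a false alarm however many measurements are taken.

## 6 Measurement Jacobians and Minimal Measurement Sets

We return to finitely many measurements, acquired at times $0<t_1<\dots<t_N<T$. Each has its own unknown delay. The initial condition and both constant biases are also unknown, giving $15+N$ parameters. Full column rank of the Jacobian implies that all of them are locally identifiable.

**Theorem 6.1.** *Fix the acquisition times, the initial condition, and the biases. The Jacobian has full column rank for a uniformly open and dense set of continuous inputs on $[0,T]$ if there are at least two full-state, three pose, or eight position measurements. With fewer measurements of the given type, it never has full column rank.*

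*Proof.* A measurement with $m=9$, $6$, or $3$ components requires $mN\ge15+N$. This gives the lower bounds.

The entries of the Jacobian are continuous in the inputs and analytic along lines in input space. It is therefore enough to find one full-rank example of each type. We may take $N$ minimal, since an added measurement preserves full column rank whenever its time column is nonzero.

Choose the inertial axes so that $C(0)$ is the identity, and start from $\omega\equiv0$. The orientation error $\vartheta$ and position error $\delta r$ satisfy
$$\vartheta(t)=\vartheta(0)-t\,\delta b_\omega,\qquad \delta\ddot r=\vartheta\times\ddot x-\delta b_a.$$
The column for $t_k$ consists of the measured parts of $(\dot r,\ddot r,\omega)$ at $t_k$. Short bounded pulses let us prescribe $\ddot r(t_k)$ and $\omega(t_k)$ while changing all other entries arbitrarily little. Since full rank is an open condition, we may treat these values as free. In each case below, consider a null vector.

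**Two full-state measurements.** Let the vehicle be at rest at $t_1$ and $t_2$, with independent accelerations there. The orientation rows give $\vartheta=0$. Then $\delta r$ is a quadratic that vanishes at both times, so $\delta\dot r(t_1)=-\delta\dot r(t_2)$. The velocity rows give $\ddot r(t_1)\delta t_1+\ddot r(t_2)\delta t_2=0$. Hence $\delta t_1=\delta t_2=0$, and then $\delta r=0$.

**Three pose measurements.** Take the three vectors $\omega(t_k)$ independent. We have $\vartheta(t_k)=-\omega(t_k)\delta t_k$, and the second divided difference of $\vartheta$ vanishes. So every $\delta t_k=0$ and $\vartheta=0$. The quadratic $\delta r$ then has three zeros and vanishes.

**Eight position measurements.** Integration by parts gives
$$\delta r=\vartheta\times x-2\dot\vartheta\times\int_0^tx\,dt+\text{a quadratic}.$$
This is continuous under uniformly small changes of $x$ near the $t_k$. So the velocities $\dot r(t_k)$ may also be treated as free. Take $\ddot x=(t,t^3,0)$, for which
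$$\vartheta\times\ddot x=(-\vartheta_3t^3,\ \ \vartheta_3t,\ \ \vartheta_1t^3-\vartheta_2t).$$
Point one velocity along the third axis, three along the second, and four along the first. A null vector satisfies $\delta r(t_k)=-\dot r(t_k)\delta t_k$.

The component $\delta r_3$ has degree at most six and seven zeros. So it vanishes, and $\vartheta_1=\vartheta_2=0$. Next, $\delta r_2$ has degree at most four and five zeros. So it vanishes, and $\vartheta_3=0$. Finally, $\delta r_1$ is a quadratic with four zeros. All perturbations therefore vanish. ∎

The full-state and pose counts are the same as those found in [1] for a single constant delay.

## 7 Conclusion

We examined aided inertial navigation when the measurement delay is an arbitrary function of time. For position aiding with known biases, nonzero gravity, and nonvanishing speed, the analytic trajectories that fail to determine the delay locally form exactly six families. Continuous inputs can fail only if the trajectory contains an arc from one of them. With unknown biases the six families remain uninformative, but we do not claim that the list remains complete.

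For generic inputs, allowing a separate delay for every measurement costs little. Two full-state, three pose, or eight position measurements locally determine the initial condition, both biases, and all of the acquisition times.
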